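# How Many States Does a Nonlinear Network Need? A Matching Formula for Linear, Lur'e and Wiener Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least number of states needed to reproduce, locally, the input–output behavior of a class of nonlinear networks. The nodes are fixed linear, Lur'e or Wiener systems of any order, and each lies on a path from an input to an output. Their scalar nonlinearities are arbitrary non-affine analytic functions on the real line, except that none may be polynomial when Wiener nodes are present. First, we show that for almost all edge weights and initial states, each nonlinearity acts exactly as one more actuator and one more sensor. The accessibility distribution, the unobservable distribution and the minimal dimension are those of the linear system obtained by cutting every nonlinearity open. Then, we express this dimension through matchings of the graph. For Hopfield networks with non-polynomial analytic activations it is a sum of matching numbers, of the same form as the complexity index that Baggio and Fabris introduced for first-order linear networks.

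## I. Introduction

A basic measure of the complexity of a dynamical system is the number of states needed to realize it. For linear systems this is the McMillan degree. Baggio and Fabris [1] applied it to networks of first-order linear nodes, after a local deconvolution of the nodal dynamics. They found that, for fixed nodes and almost all edge weights, the resulting index is a sum of matching numbers, one for each group of identical nodes. They left higher-order nodes open. Moreover, the neurons and generators that motivate such an index are nonlinear, and only a few of them are actuated or measured. It is not clear that matchings say anything about these systems.

For linear networks, the role of matchings is well understood [2], [3], [4], [5]. So is its dependence on the nodal dynamics [6], [7], [8]. For nonlinear networks, Angulo, Aparicio and Moog [9] proved that paths from the inputs and to the outputs suffice for structural accessibility and observability. Their genericity ranges over all meromorphic vector fields compatible with the graph, so it does not decide these properties for given nodes. Wang et al. [10] argued for a similar conclusion by freezing the linearization and treating its diagonal as free self-loops. Whalen et al. [11] studied obstructions caused by symmetry. Sufficient conditions are known for particles with polynomial interactions [12] and for recurrent neural networks [13], [14], [15]. Those of [13], [14] concern special activations and inputs that act directly on every neuron. We know of no earlier formula for the minimal dimension of a network of prescribed nonlinear nodes on a general graph.

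In this paper, we obtain such a formula for linear, Lur'e and Wiener nodes. As in [1], the nodes are fixed and may be identical, and the weights are generic. We assume that every node lies on an input–output path, that the nonlinearities are analytic on $\mathbb R$, and that none is polynomial if Wiener nodes occur. At generic states, we prove the following.

- The network has the same accessibility distribution, unobservable distribution and minimal dimension as an explicit linear system, in which each nonlinearity is replaced by a new input and a new output (Theorem 4).
- This dimension is given by a matching formula (Theorem 8).
- If all nodes are Lur'e systems with minimal feedback loops, such as van der Pol or FitzHugh–Nagumo oscillators, no state can be removed (Corollary 9). In Hopfield networks matchings remain decisive, and the expression of [1], taken over ingoing edges, is the exact dimension (Corollary 10).
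- The index of [1] extends, with an exact formula, to these nodes in any order (Corollary 11).

Generating new control directions by brackets with constant vector fields is a classical technique [16], [12]. So is separating subsystems by their different input gains [13], [17]. The main work here is to carry this separation through a graph with cycles, for every admissible nonlinearity, and to do so for observability as well.

**Organization.** Sec. II describes the model, and Sec. III collects the tools. Sec. IV reduces the nonlinear network to a linear one. Sec. V derives the matching formula and its consequences. Sec. VI discusses what remains open.

**Notation.** We write $L_Y$ for the Lie derivative along $Y$, and $[Y,Y']=DY'\,Y-DY\,Y'$ for the Lie bracket. The all-ones vector is $\mathbf 1$, and $\delta_M$ is the McMillan degree. A *matching* of a directed graph is a set of edges with distinct tails and distinct heads, and $\nu$ denotes the largest size of a matching. "Almost all weights" means all weights outside a proper algebraic subset. "Almost all states" means all states outside a proper analytic subset.

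## II. Problem formulation

Node $i\in\{1,\dots,n\}$ has state $x_i\in\mathbb R^{n_i}$, scalar input $v_i$ and scalar output $y_i$. It obeys

$$\dot x_i=F_ix_i+\alpha_i+g_i\sigma_i(z_i)+b_iv_i,\qquad z_i=h_i^\top x_i, \tag{1}$$

and is of one of three types:

- *linear*: $g_i=0$ and $y_i=z_i$;
- *Lur'e*: $g_i\ne0$ and $y_i=z_i$;
- *Wiener*: $g_i=0$ and $y_i=\sigma_i(z_i)$.

Let $\mathcal N$ be the set of Lur'e and Wiener nodes. For $i\in\mathcal N$, the function $\sigma_i:\mathbb R\to\mathbb R$ is analytic and not affine. Define polynomials $p_i,q_i,r_i$ by

$$p_i=\det(sI-F_i),\qquad \frac{q_i}{p_i}=h_i^\top(sI-F_i)^{-1}b_i,\qquad \frac{r_i}{p_i}=h_i^\top(sI-F_i)^{-1}g_i .$$

We require $q_i\neq0$ at all nodes and $r_i\ne0$ at Lur'e nodes. The relative degrees of $q_i/p_i$ and $r_i/p_i$ are denoted by $\ell_i\ge1$ and $\rho_i\ge 1$.

Lur'e nodes include every scalar system $\dot x_i=\sigma_i(x_i)+v_i$, the pendulum, and the Duffing, van der Pol and FitzHugh–Nagumo oscillators. Wiener nodes include Hopfield neurons and, in logarithmic coordinates, Lotka–Volterra species.

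The nodes are connected to one another, to an input $u$ and to an output $w$ by

$$v=Ay+Bu,\qquad w=Cy .$$

The zero pattern of $A=(a_{ij})$, $B$ and $C$ is a directed graph $\mathcal G$ on the nodes, inputs and outputs. Self-loops are allowed, and each edge carries a free weight.

*Assumption 1.* Every node lies on a path from an input to an output.

*Assumption 2.* If there is a Wiener node, then no $\sigma_j$, $j\in\mathcal N$, is a polynomial.

Let $N=\sum_i n_i$, and regard $b_i,g_i,h_i$ as vectors of $\mathbb R^N$ by padding with zeros. Put $G_j=g_j$ at a Lur'e node and $G_j=\sum_ia_{ij}b_i$ at a Wiener node. The network then takes the form

$$\dot x=f(x)+\bar Bu,\qquad f(x)=Mx+\alpha+\sum_{j\in\mathcal N}G_j\sigma_j(z_j),\qquad w=\bar Cx+\sum_{j\text{ Wiener}}C_{\cdot j}\,\sigma_j(z_j), \tag{2}$$

where

$$M=\mathrm{diag}(F_i)+\sum_i\sum_{j\text{ not Wiener}}a_{ij}b_ih_j^\top,\qquad \bar B=\sum_ib_iB_{i\cdot},\qquad \bar C=\sum_{j\text{ not Wiener}}C_{\cdot j}h_j^\top .$$

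*Definition 1 (Degree).* A realization of (2) at $x_0$ is a smooth system $\dot{\tilde x}=\Phi(t,\tilde x,u)$, $w=\Psi(t,\tilde x)$, $\tilde x(0)=0$, defined for $(t,\tilde x)$ near the origin. For every piecewise continuous input, its output must equal that of (2) started at $x_0$, as long as both solutions exist. The degree $\delta(x_0)$ is the least dimension of a realization.

Explicit time dependence is allowed so that a free response costs no states. With this convention, the degree of a linear system is its McMillan degree at every $x_0$. Our objective is to compute $\delta(x_0)$ from $\mathcal G$ and the nodes.

## III. Preliminaries

### A. Accessibility and observability

Consider the columns of $\bar B$ and their iterated brackets with $f$ and with these columns. Their values at $x$ span the *strong accessibility distribution* $\mathcal L(x)$ [18]. The *observation space* is spanned by the components of $w$ and their iterated Lie derivatives along the same fields. The common kernel of the differentials of its elements is the *unobservable distribution* $\Delta(x)$ [19]. The standard rank conditions for strong accessibility and local observability are $\mathcal L(x)=\mathbb R^N$ and $\Delta(x)=0$.

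Let $X$ be the open dense set where $\dim\mathcal L$ is maximal and $\dim\Delta$ is minimal. On $X$ both are analytic vector bundles, and $\mathcal L$ is involutive and invariant under $f$.

Let $\mathcal O$ be the algebra of analytic functions on $\mathbb R^N$ whose differentials annihilate $\Delta$ on $X$. Locally on $X$, each of them is a function of finitely many elements of the observation space. Hence $\mathcal O$ is stable under differentiation along $f$ and along the columns of $\bar B$.

The next bound is the elementary half of the Lie rank theorem of Fliess [20].

**Lemma 1** *(Lower bound on the degree).* $\delta(x_0)\ge\dim\mathcal L(x_0)-\dim\big(\mathcal L(x_0)\cap\Delta(x_0)\big)$.

*Proof.* Put $f_u=f+\bar Bu$. Differentiating the response to piecewise constant inputs with respect to their durations gives all the numbers $L_{f_{u_1}}\cdots L_{f_{u_k}}w(x_0)$. These numbers are therefore the same in any realization, with $\partial/\partial t+\Phi(t,\cdot,u)$ in place of $f_u$.

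The same then holds for the matrix $(L_Y\chi(x_0))$, where $Y$ ranges over the generators of $\mathcal L$ and $\chi$ over the observation space. Its rank is the stated bound. In the realization, each $Y$ corresponds to a combination of differences and brackets of the above fields, so it has no $\partial/\partial t$ component. The rank is thus at most $\dim\tilde x$. ∎

### B. Orders and shortest walks

Let $\mathbb K\subset\mathbb R$ be the countable field generated by the entries of $F_i,\alpha_i,b_i,g_i,h_i$ and by all numbers $\sigma_j^{(m)}(h_j^\top x)$ with $x\in\mathbb Q^N$. We call the weights *transcendental* if they are algebraically independent over $\mathbb K$. Such weights exist because $\mathbb K$ is countable.

Fix a drift $f$ and a constant vector $b$. For an analytic function $\psi$, define

$$\partial_k\psi=L_bL_f^{k-1}\psi,\qquad \hat\psi=\sum_{k\ge1}(\partial_k\psi)\,s^{-k},$$

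where the series is formal. The *order* of $\psi$ is the least $k$ with $\partial_k\psi\not\equiv0$, or $\infty$ if there is none. We use two rules.

**(O1)** An analytic function $\Psi(\psi_1,\dots,\psi_m)$ of functions of order at least $d$ has order at least $d$, and $\partial_d$ acts on it by the chain rule.

Indeed, $L_f^{k-1}\Psi$ is a function of the $L_f^{l}\psi_j$ with $l\le k-1$. Its derivative with respect to $L_f^{k-1}\psi_j$ is $\partial\Psi/\partial\psi_j$.

**(O2)** $\widehat{L_f\psi}=s\hat\psi-L_b\psi$. Thus linear differential equations transform as they do under the Laplace transform.

The *length* of a walk in $\mathcal G$ is the sum of $\ell_k$ over the nodes that it enters. Its *gain* is the product of its edge weights, of the leading coefficients of $q_k$ over the nodes that it enters, and of $\sigma_j'(z_j)$ over its interior Wiener nodes.

**Lemma 2** *(Leading terms).* Let the weights be transcendental.

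(i) Let $b=\bar B\mathbf 1$, with the inputs as source, or let $b=G_i$, with a Wiener node $i$ as source. The order $d_k$ of $z_k$ is the least length of a nonempty walk from the source to $k$. If $d_k<\infty$, then $c_k:=\partial_{d_k}z_k\not\equiv0$ is the sum of the gains of the shortest such walks. The numbers $\bar c_k$, obtained from these $c_k$ by replacing every $\sigma_j'$ by $1$, are algebraically independent over $\mathbb K$.

(ii) Let $b=g_i$ for a Lur'e node $i$. Then $d_i=\rho_i$ and $c_i\in\mathbb K\setminus\{0\}$. For $k\ne i$, the description of $d_k$ and $c_k$ in (i) holds with source $i$, after adding $\rho_i$ to lengths and multiplying gains by $c_i$.

*Proof.* In case (i), let $a_{k0}$ be the total weight of the edges from the source to $k$. By (O2),

$$\hat z_k=\frac{q_k}{p_k}\Big(a_{k0}+\sum_ja_{kj}\hat y_j\Big)+\frac{r_k}{p_k}\,\widehat{\sigma_k(z_k)} .$$

Let $d_k$ denote the least length. Both fractions are strictly proper, so (O1) and induction on $d$ show that $z_k$ has order at least $\min(d_k,d)$ for every $d$. The last term therefore has order greater than $d_k$. Comparing coefficients of $s^{-d_k}$ gives the recursion satisfied by the sums of gains.

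Distinct shortest walks give distinct monomials in the weights. At a suitable rational state their coefficients are nonzero elements of $\mathbb K$, so $c_k\not\equiv0$.

For each $k$, select the last edge of a shortest walk to $k$. Its weight occurs in $\bar c_k$, and it occurs in another $\bar c_l$ only if $d_l>d_k$. The Jacobian of the polynomials $\bar c_k$ with respect to the selected weights is thus triangular with nonzero diagonal. So these polynomials are algebraically independent, and so are their values at transcendental weights.

In case (ii), the terms $a_{k0}$ are absent and $r_i/p_i$ is added to the equation for $\hat z_i$. The same induction applies. ∎

### C. Separation of power series

**Lemma 3** *(Separation).* Let $c_1,\dots,c_m\in\mathbb R$ be algebraically independent over a field $\mathbb F\subset\mathbb R$. Let each $E_j$ be the real span of finitely many series in $\mathbb F[[t]]$.

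(a) If $\psi_j\in E_j$ and $\sum_j\psi_j(c_jt)$ is a polynomial, then every $\psi_j$ is a polynomial.

(b) $E_1\cap e^{c_1t}E_1=\{0\}$.

*Proof.* (a) The polynomials in $E_j$ have bounded degree, so they form a subspace defined by linear equations over $\mathbb F$. Passing to a complement with a basis in $\mathbb F[[t]]$, we may assume that $E_j$ contains no nonzero polynomial. We must then show that all $\psi_j$ vanish.

Every tail of the coefficient sequence now determines an element of $E_j$. We can therefore choose successive sets of exponents $I_1<I_2<\dots<I_m$, beyond the degree of the given polynomial, such that the coefficients indexed by $I_j$ are coordinates on $E_j$.

The vanishing of the coefficients of $\sum_j\psi_j(c_jt)$ indexed by $\bigcup_jI_j$ is a square linear system for $(\psi_j)$. Its determinant is a polynomial in the $c_j$ over $\mathbb F$. In its Laplace expansion along the blocks, a partition $(J_1,\dots,J_m)$ with $|J_j|=|I_j|$ contributes a multiple of $\prod_jc_j^{\sum J_j}$. The partition $(I_1,\dots,I_m)$ contributes a nonzero multiple. No other partition gives the same monomial, because $I_1$ is the unique subset of its size with least sum, and similarly for $I_2,I_3,\dots$ in turn. The determinant is therefore nonzero.

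(b) Let $\psi_1,\dots,\psi_r\in\mathbb F[[t]]$ be a basis of $E_1$, with Wronskian $V\ne0$. The operator $P\psi=\mathrm{Wr}(\psi_1,\dots,\psi_r,\psi)$ annihilates $E_1$. Each series $e^{-ct}P(e^{ct}\psi_l)$ is a polynomial in $c$ over $\mathbb F[[t]]$ with leading term $c^rV\psi_l$. Hence some $r\times r$ minor of the coefficient matrix of these series is a nonzero polynomial in $c$ over $\mathbb F$. It does not vanish at $c_1$, so $P$ is injective on $e^{c_1t}E_1$. ∎

## IV. Quantifying complexity in nonlinear networks

We remove each nonlinearity from the network, measure the signal that entered it, and treat the signal that left it as a new input.

*Definition 2 (Opened network).* Let $G$ have columns $G_j$ and let $H$ have rows $h_j^\top$, for $j\in\mathcal N$. The opened network is the linear system with state matrix $M$ and transfer matrix

$$W_\circ(s)=\begin{bmatrix}\bar C\\H\end{bmatrix}(sI-M)^{-1}\begin{bmatrix}\bar B&G\end{bmatrix}.$$

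We denote its reachable subspace by $\mathcal R$ and its unobservable subspace by $\mathcal U$.

**Theorem 4** *(Nonlinearities are actuators and sensors).* Under Assumptions 1 and 2, for almost all weights, the equalities

$$\mathcal L(x)=\mathcal R,\qquad\Delta(x)=\mathcal U,\qquad\delta(x)=\delta_M(W_\circ)$$

hold at almost all states $x$.

*Proof.* We first prove three bounds that hold for all weights and states. The space $\mathcal R$ is invariant under every $Df(x)$, so $\mathcal L(x)\subseteq\mathcal R$. For $\xi\in\mathcal U$ we have $f(x+\xi)=f(x)+M\xi$ and $w(x+\xi)=w(x)$, so $\mathcal U\subseteq\Delta(x)$.

Next, let $\dot{\bar x}=M\bar x+\alpha$ with $\bar x(0)=x_0$. Then $\tilde x=x-\bar x$ starts at $0$ and obeys

$$\dot{\tilde x}=M\tilde x+\bar Bu+\sum_{j\in\mathcal N}G_j\sigma_j\big(h_j^\top\bar x(t)+h_j^\top\tilde x\big).$$

This equation evolves in $\mathcal R$. Together with the output, it descends to $\mathcal R/(\mathcal R\cap\mathcal U)$. Hence $\delta(x_0)\le\delta_M(W_\circ)$.

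For the converse, take transcendental weights. Propositions 5 and 7 below cover the two cases allowed by Assumption 2. They give

$$G_j\in\mathcal L(x)\ \text{ for all }x\in X,\quad\text{and}\quad z_j\in\mathcal O,\qquad\text{for every }j\in\mathcal N. \tag{3}$$

For a constant vector $\xi$, the bracket $[\xi,f]$ differs from $M\xi$ by a combination of the $G_j$. By (3), the constant vectors that lie in $\mathcal L$ throughout $X$ form an $M$-invariant space containing the columns of $\bar B$ and $G$. So $\mathcal L=\mathcal R$ on $X$.

Dually, $L_f(\xi^\top x)$ differs from $\xi^\top Mx$ by a function of the $z_j$, $j\in\mathcal N$. By (3), the linear functions in $\mathcal O$ form an $M$-invariant space containing the components of $Hx$ and $\bar Cx$. So $\Delta=\mathcal U$ on $X$.

At transcendental weights, $\dim\mathcal R$ and $\operatorname{codim}\mathcal U$ take their largest values. We have thus found minors of these sizes, formed from generators of $\mathcal L$ and from differentials of the observation space, that are not identically zero. They are polynomial in the weights and analytic in $x$. Wherever they are nonzero, the two inclusions above are equalities. Lemma 1 then gives $\delta(x)\ge\delta_M(W_\circ)$. ∎

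It remains to prove (3). In the rest of this section, Assumption 1 holds and the weights are transcendental.

### A. Networks without Wiener nodes

**Proposition 5** *(Arbitrary Lur'e nonlinearities).* If there is no Wiener node, then (3) holds.

*Proof.* We treat the two halves of (3) together, by attaching a linear equation for $\eta\in\mathbb R^N$ to (2). Put $b=\bar B\mathbf 1$. By Lemma 2, $z_j$ has finite order $d_j$, and the $c_j$ are algebraically independent constants. Write $d(j,i)$ for the least length of a walk from $j$ to $i$, with $d(j,j)=0$. Write $d(j,\mathrm{out})$ for the least length of a walk from $j$ to an output. The two settings are as follows, for $i,j\in\mathcal N$.

| | Observability | Accessibility |
|---|---|---|
| equation | $\dot\eta=Df(x)\eta$ | $\dot\eta=-Df(x)^\top\eta$ |
| bundle $Z$ over $X$ | $\eta\in\Delta(x)$ | $\eta\perp\mathcal L(x)$ |
| $\zeta_j$ | $h_j^\top\eta$ | $g_j^\top\eta$ |
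| $\zeta_0$ | $\mathbf 1^\top\bar C\eta$ | $b^\top\eta$ |
| $T_{ij}(s)$ | $h_i^\top(sI-M)^{-1}g_j$ | $h_j^\top(-sI-M)^{-1}g_i$ |
| $T_{0j}(s)$ | $\mathbf 1^\top\bar C(sI-M)^{-1}g_j$ | $h_j^\top(-sI-M)^{-1}b$ |
| $t_{ij}$ | $\rho_j+d(j,i)$ | $\rho_i+d(i,j)$ |
| $t_{0j}$ | $\rho_j+d(j,\mathrm{out})$ | $d_j$ |

The computation in Lemma 2, with the nonlinearities set to zero, shows that $t_{ij}$ is the relative degree of $T_{ij}$, also for $i=0$. When it is finite, let $\mu_{ij}\neq0$ be the leading coefficient. In both settings, $t_{0j}<\infty$, $\mu_{ii}\in\mathbb K$, and the triangle inequality gives

$$t_{0j}\le t_{0i}+t_{ij}-\rho_i . \tag{4}$$

The function $\zeta_0$ vanishes on $Z$. Let $\mathcal B$ be the set of $j\in\mathcal N$ for which $\zeta_j$ does not vanish identically on $Z$. We must show that $\mathcal B$ is empty, so suppose that it is not.

*Step 1: leading terms.* The bundle $Z$ is cut out by the functions $d\chi(x)\eta$, with $\chi$ in the observation space, or by $\eta^\top Y(x)$, with $Y$ a generator of $\mathcal L$. Their derivatives along the drift of the extended system are $d(L_f\chi)\eta$ and $\eta^\top[f,Y]$. The same holds along $(b,0)$, with $b$ in place of $f$. So both fields are tangent to $Z$.

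Delete from the equation for $\eta$ the terms containing $\sigma_j'(z_j)\zeta_j$ with $j\notin\mathcal B$. This does not change the drift on $Z$. We compute orders for this modified drift and for $(b,0)$. Each $\partial_k$ then preserves the property of vanishing on $Z$, and (O2) gives

$$\hat\zeta_i=\sum_{j\in\mathcal B}T_{ij}\;\widehat{\sigma_j'(z_j)\zeta_j},\qquad i\in\mathcal B\cup\{0\}. \tag{5}$$

Let $\tau=\min_{j\in\mathcal B}(d_j+t_{0j})$, and let $S$ be the set of minimizers. Put $k_j=\tau-t_{0j}$. Then $k_j\le d_j$, with equality exactly on $S$. By (4), $k_j+t_{ij}\ge k_i+\rho_i$.

Let $\varepsilon=\min_{i\in\mathcal B}(\operatorname{ord}\zeta_i-k_i)$. By (O1) and (5),

$$\operatorname{ord}\zeta_i\ge k_i+\rho_i+\min(0,\varepsilon),\qquad i\in\mathcal B.$$

Since $\rho_i\ge1$, this forces $\varepsilon>0$. Thus, for $i\in S$, the order of $\zeta_i$ is at least $e_i:=d_i+\rho_i$. Moreover, $\sigma_j'(z_j)\zeta_j$ has order at least $k_j$. Its coefficient at $s^{-k_j}$ is $c_j\sigma_j''(z_j)\zeta_j$ if $j\in S$, and zero otherwise. Now (5) yields

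$$\partial_\tau\zeta_0=\sum_{j\in S}\mu_{0j}c_j\sigma_j''(z_j)\zeta_j, \tag{6}$$

$$\partial_{e_i}\zeta_i=\sum_{j\in S:\ d_j+t_{ij}=e_i}\mu_{ij}c_j\sigma_j''(z_j)\zeta_j,\qquad i\in S. \tag{7}$$

The index $j=i$ occurs in (7), and every other index that occurs satisfies $e_j<e_i$. For observability, this follows from $e_j+d(j,i)=e_i$. For accessibility there is no other index, because $d_j$ is constant on $S$.

*Step 2: relations.* A *relation* is a nonzero expression $R=\sum_{i\in S}\pi_i(z_i)\zeta_i$ that vanishes on $Z$, where each $\pi_i$ is a real linear combination of $\sigma_i'',\sigma_i''',\dots$. By (6), relations exist.

The *level* of a nonzero term is $d_i$ if $\pi_i$ is nonconstant, and $e_i$ if $\pi_i$ is constant. The level $d$ of $R$ is the least level of its terms, and the terms attaining it are *leading*. Put $R'=\partial_dR$. By (O1) and (7):

- a term that is not leading contributes nothing to $R'$;
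- a nonconstant leading term contributes $c_i\pi_i'(z_i)\zeta_i$;
- a constant leading term contributes $\pi_i\mu_{ii}c_i\sigma_i''(z_i)\zeta_i$, plus terms with indices $j$ such that $e_j<d$.

No index with $e_j<d$ occurs in $R$. So every leading index survives, and $R'$ is again a relation.

Let $\bar e$ be the least value, over all relations, of the largest $e_i$ that occurs. From now on we consider only relations attaining $\bar e$, and we call a term *top* if $e_i=\bar e$. If $R$ is such a relation, so is $R'$, and the top terms of $R'$ come exactly from the leading top terms of $R$. In particular, every such relation has a leading top term.

If a leading top term is constant, then $d=\bar e$, and all terms of $R$ are constant and top. In this case we call $R$ *flat*.

*Step 3: leading top terms are polynomial.* Suppose that a leading top term of $R$ has a non-polynomial coefficient $\pi_i$. All top terms of $R'$ have level at least $d$, and the term with index $i$ has level $d$. Since some top term is leading, $R'$ has level $d$. By induction, so does every iterate $R^{(k)}$.

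Consequently, the extra terms with $e_j<d$ cancel at every step. Also, $\sigma_j''$ is constant for each constant leading term, since otherwise that term would drop to level $d_j<d$. For $k\ge1$ we obtain

$$R^{(k)}=\sum_{d_j=d}c_j^k\,\pi_j^{(k)}(z_j)\,\zeta_j+\sum_{e_j=d}(\mu_{jj}\sigma_j''c_j)^k\,\pi_j\,\zeta_j ,$$

where the sums run over the leading terms of $R$. At any $(x,\eta)\in Z$, the function

$$t\mapsto\sum_{d_j=d}\zeta_j\pi_j(z_j+c_jt)+\sum_{e_j=d}\zeta_j\pi_j\exp(\mu_{jj}\sigma_j''c_jt)$$

is therefore constant. If $x$ is rational, Lemma 3(a) gives $\zeta_i=0$. Such points are dense in $Z$, which contradicts $i\in\mathcal B$.

*Step 4: flat relations.* If $R$ is not flat, passing to $R'$ differentiates its leading top terms and discards its other top terms. By Step 3, iteration reaches a flat relation.

Choose a flat relation $R=\sum_{i\in I}\pi_i\zeta_i$ with the fewest terms. Let $k\ge1$ be least such that $R^{(k)}$ is flat. Its indices lie in $I$, and its nonzero coefficients are the constants $\pi_i\mu_{ii}\sigma_i^{(k+1)}c_i^k$. It must be proportional to $R$, since otherwise a linear combination of the two would be a flat relation with fewer terms.

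So the numbers $\mu_{ii}\sigma_i^{(k+1)}c_i^k$, $i\in I$, are nonzero and all equal, with $\mu_{ii}\sigma_i^{(k+1)}\in\mathbb K$. Algebraic independence of the $c_i$ forces $I=\{i\}$. Then $\zeta_i$ vanishes on $Z$, again contradicting $i\in\mathcal B$. ∎

### B. Networks with non-polynomial nonlinearities

When treating observability here, we attach a linear node $\dot x_o=w_o$, $z_o=x_o$, to each output and measure $z_o$ instead. This replaces $\Delta$ by $\Delta\times\{0\}$, so it is enough to treat the enlarged network. We keep the same notation for it. Every nonlinear node now has a walk to a node $o$ with $z_o\in\mathcal O$.

Let $\mathfrak g$ be the set of analytic vector fields $Y$ with $L_Y\mathcal O\subseteq\mathcal O$. It is a Lie algebra and an $\mathcal O$-module, and it contains $f$ and the columns of $\bar B$.

**Lemma 6** *(Observing one node).* Suppose that no $\sigma_j$ is a polynomial. Let $i\in\mathcal N$, $\kappa\in\mathbb K\setminus\{0\}$ and $\omega=e^{\kappa z_i}$. If $\omega G_i\in\mathfrak g$, then $z_i\in\mathcal O$.

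*Proof.* Take orders with $b=G_i$. Each operator $\omega\partial_d=L_{\omega G_i}L_f^{d-1}$ preserves $\mathcal O$. Choose a measured node $o$ reachable from $i$. By Lemma 2,

$$\chi:=\omega c_o\in\mathcal O,\qquad\chi\not\equiv0 .$$

Suppose first that $d_i<\infty$, that $c_i$ is constant, and that $c_o$ has order greater than $d_i$. Then $\omega\partial_{d_i}\chi=\kappa c_i\omega\chi$ lies in $\mathcal O$. Since $\chi$ is nonzero on a dense set, $\omega\in\mathcal O$, and we are done. This settles the case of a Lur'e node, so let $i$ be a Wiener node.

*Step 1: a normal form.* Call $c_k$ *plain* if no shortest walk to $k$ has an interior Wiener node. Then $c_k=\bar c_k$ is constant. If $c_o$ is plain, then $\omega\in\mathcal O$ and we are done.

If $c_k$ is not plain, let $J$ be the set of interior Wiener nodes of least order $d$ on the shortest walks to $k$. Then $i\notin J$ and $d<d_k$. Each $c_j$, $j\in J$, is plain, because a shortest walk to $j$ extends to a shortest walk to $k$. A shortest walk meets $J$ at most once. So $c_k$ has the form

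$$Q=Q_0+\sum_{j\in J}\sigma_j'(z_j)Q_j,\qquad \operatorname{ord}Q_0>d,\quad\operatorname{ord}Q_j>d,\quad Q_j\not\equiv0\ \ (j\in J). \tag{8}$$

Apply this to $c_o$. If $d_i<d$ and $c_i$ is plain, we are in the case already settled. If $d_i\le d$ and $c_i$ is not plain, replace $\chi$ by

$$\omega\partial_{d_i}\chi=\omega^2\big(\kappa c_ic_o+\partial_{d_i}c_o\big).$$

By (8) and (O1), both $c_o$ and $\partial_{d_i}c_o$ have order at least $d_i$. The decomposition (8) of $c_i$ therefore puts the parenthesis in the form (8), with a new set $J$ and a new $d<d_i$.

In all remaining cases we have $\chi=\omega^mQ\in\mathcal O$, with $m\in\{1,2\}$, $Q$ as in (8), and $d\le d_i$. Moreover, $c:=\partial_dz_i$ is either $0$ or the constant $\bar c_i$, which is transcendental over $\mathbb K(c_j:j\in J)$.

*Step 2: following a flow.* By (O1), $\omega\partial_d$ acts on analytic functions of the variables $z_i,z_j,Q_0,Q_j$ ($j\in J$) as the vector field

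$$e^{\kappa z_i}\Big(c\,\frac{\partial}{\partial z_i}+\sum_{j\in J}c_j\frac{\partial}{\partial z_j}\Big).$$

Its flow for time $\tau$ adds $ct$ to $z_i$ and $c_jt$ to $z_j$, where $\omega\tau=\int_0^te^{-\kappa ct'}dt'$. It carries $\chi$ to

$$\omega^me^{m\kappa ct}P(t),\qquad P(t)=Q_0+\sum_{j\in J}\sigma_j'(z_j+c_jt)Q_j. \tag{9}$$

All Taylor coefficients of (9) in $\tau$ belong to $\mathcal O$.

Suppose that $z_i\notin\mathcal O$. Choose a rational $x\in X$ and $\xi\in\Delta(x)$ with $\lambda:=\kappa h_i^\top\xi\ne0$ and $Q_j(x)\ne0$ for all $j\in J$. The derivative of (9) along $\xi$, at fixed small $\tau$, is zero. The corresponding derivative of $t$ is $\lambda\int_0^te^{\kappa ct'}dt'$. It follows that

$$\big(P'(t)+m\kappa cP(t)\big)\int_0^te^{\kappa ct'}dt'\ \in\ E, \tag{10}$$

where $E$ is the span of $1$ and of the functions $\sigma_j'(z_j+c_jt)$ and $\sigma_j''(z_j+c_jt)$, $j\in J$.

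If $c=0$, then (10) says that $tP'\in E$. Apply Lemma 3(a), with $E_j$ spanned by $\sigma_j'(z_j+t)$, $\sigma_j''(z_j+t)$ and $t\sigma_j''(z_j+t)$. For $j\in J$, it gives real numbers $t_0,\mu$ such that

$$(t-t_0)\sigma_j''(z_j+t)+\mu\sigma_j'(z_j+t)$$

is a polynomial. By analyticity this holds on all of $\mathbb R$. The Taylor coefficients $\beta_k$ of $\sigma_j'$ at $z_j+t_0$ then satisfy $(k+\mu)\beta_k=0$ for large $k$. So $\sigma_j$ is a polynomial, a contradiction.

If $c\ne0$, put $R=P'+m\kappa cP\in E$. By (10), $e^{\kappa ct}R\in E$. Lemma 3(b), over the field $\mathbb K(c_j:j\in J)$, gives $R=0$. Then $e^{m\kappa ct}P$ is constant, hence lies in $E$, and Lemma 3(b) gives $P=0$. Now Lemma 3(a) again makes $\sigma_j$ a polynomial for $j\in J$, a contradiction. ∎

**Proposition 7** *(Non-polynomial nonlinearities).* If no $\sigma_j$ is a polynomial, then (3) holds.

*Proof.* For observability we use $\mathfrak g$ and $\mathcal O$ as above. For accessibility, let $\mathfrak g$ instead be the set of analytic fields with values in $\mathcal L$ on $X$, and let $\mathcal O$ stand for all analytic functions.

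In both cases $\mathfrak g$ is a Lie algebra and an $\mathcal O$-module. It contains $b=\bar B\mathbf 1$ and satisfies $[f,\mathfrak g]\subseteq\mathfrak g$. Membership of $Y$ in $\mathfrak g$ is expressed by linear conditions on $(Y(x),DY(x))$ at the points $x\in X$. These conditions are $d(L_Y\psi)(x)\Delta(x)=0$ for all $\psi\in\mathcal O$ in the first case, and $Y(x)\in\mathcal L(x)$ in the second. By continuity, it suffices to check them at rational points.

Let $\mathcal K=\{j\in\mathcal N:G_j\in\mathfrak g,\ z_j\in\mathcal O\}$, and suppose that $\mathcal K\ne\mathcal N$. Let $\tilde f$ be obtained from $f$ by replacing $\sigma_j(z_j)$ with $z_j$ for $j\in\mathcal K$. Then $f-\tilde f\in\mathfrak g$, so $[\tilde f,\mathfrak g]\subseteq\mathfrak g$. Put $\tilde M=M+\sum_{j\in\mathcal K}G_jh_j^\top$.

Let $S$ be the set of nodes of $\mathcal N\setminus\mathcal K$ at least distance $d$ from the inputs. The shortest walks to $S$ have no interior node in $\mathcal N\setminus\mathcal K$. So, for $j\in\mathcal N\setminus\mathcal K$, the computation in Lemma 2 gives $h_j^\top\tilde M^kb=0$ when $k<d-1$. When $k=d-1$, it gives $\bar c_j$ for $j\in S$ and $0$ otherwise.

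Hence $[\tilde M^kb,\tilde f]=\tilde M^{k+1}b$ for $k<d-1$, and the constant field $\tilde M^{d-1}b$ lies in $\mathfrak g$. Bracketing $\tilde f$ with it $m$ times gives

$$\sum_{j\in S}\bar c_j^{\,m}\sigma_j^{(m)}(z_j)G_j\in\mathfrak g,\qquad m\ge2. \tag{11}$$

Let $\Lambda(Y)=0$ be one of the scalar membership conditions at a rational $x\in X$. There are numbers $\mu_j,\mu_j'$ such that $\Lambda(\psi(z_j)G_j)=\mu_j\psi(z_j)+\mu_j'\psi'(z_j)$ for every analytic $\psi$. By (11), the function

$$t\mapsto\sum_{j\in S}(\mu_j\sigma_j+\mu_j'\sigma_j')(z_j+\bar c_jt)$$

is affine. By Lemma 3(a), each $\mu_j\sigma_j+\mu_j'\sigma_j'$ is a polynomial.

Fix $j\in S$. Since $\sigma_j$ is not a polynomial, $\mu_j$ and $\mu_j'$ are either both zero or both nonzero. In the latter case, $\sigma_j^{(m+1)}=\kappa\sigma_j^{(m)}$ for large $m$, with $\kappa=-\mu_j/\mu_j'$. A number $\kappa$ with this property is determined by $\sigma_j$ and lies in $\mathbb K\setminus\{0\}$. If no such number exists, put $\kappa=1$.

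In either case $\mu_j+\kappa\mu_j'=0$ for every choice of $x$ and $\Lambda$. Thus $e^{\kappa z_j}G_j\in\mathfrak g$. Then $z_j\in\mathcal O$, by Lemma 6 for observability and trivially for accessibility. Multiplying by $e^{-\kappa z_j}$ gives $G_j\in\mathfrak g$. So $j\in\mathcal K$, a contradiction. ∎

## V. Degree and network structure

We now compute $\delta_M(W_\circ)$, using the classical expansion of a determinant over disjoint cycles [4], [5].

*Definition 3 (Balanced matching).* A matching $\mathcal M$ of $\mathcal G$ is balanced if it enters a linear node exactly when it leaves that node. No condition is imposed at nonlinear nodes, inputs or outputs. For such $\mathcal M$, put

$$p_i^{\mathcal M}=\begin{cases}q_i&\text{if }\mathcal M\text{ enters }i,\\ r_i&\text{if }i\text{ is a Lur'e node that }\mathcal M\text{ leaves but does not enter},\\ \gcd(p_i,r_i)&\text{if }i\text{ is a Lur'e node that }\mathcal M\text{ does not touch},\\ p_i&\text{otherwise.}\end{cases}$$

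**Theorem 8** *(Matching formula).* Under Assumptions 1 and 2, for almost all weights, the degree at almost all states equals

$$\delta_{\mathcal G}:=N-\deg\Pi,\qquad\Pi=\gcd_{\mathcal M\text{ balanced}}\ \prod_{i=1}^np_i^{\mathcal M}.$$

*Proof.* Discard inputs and outputs that have no edges. Let $W$ be $W_\circ$ plus the constant feedthrough from the opened Wiener outputs to $w$, so that $\delta_M(W)=\delta_M(W_\circ)$. The McMillan degree of a proper matrix is the degree of the least common denominator of its minors [21, Ch. 6].

Let $\Xi$ be a matrix of indeterminates, and put

$$\Theta=\det(sI-M)\det(I-\Xi W).$$

Up to sign, the coefficients of $\Theta$ with respect to $\Xi$ are the polynomials obtained by multiplying $\det(sI-M)$ by the minors of $W$, including the empty minor. Their gcd therefore has degree $N-\delta_M(W)$. By Theorem 4, it suffices to show that this gcd is $\Pi$ for almost all weights.

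Regard $\Xi$ as a feedback around the opened network, and form its signal flow graph $\mathcal G^*$. The vertices are the inputs, the outputs, all $z_i$, and the $y_j$ of Wiener nodes. There are two kinds of edges.

- Each edge of $\mathcal G$ carries its weight, multiplied by $q_i/p_i$ if it enters $z_i$.
- Feedback edges go from every output and every $z_j$, $j\in\mathcal N$, to every input, every Wiener $y_i$ and every Lur'e $z_i$. Each carries its own entry of $\Xi$, multiplied by $r_i/p_i$ if it enters a Lur'e $z_i$.

If $\Omega$ is the gain matrix of $\mathcal G^*$, Schur complements give $\Theta=\big(\prod_ip_i\big)\det(I-\Omega)$. The monomials of $\Theta$ in the weights and $\Xi$ correspond to families of vertex-disjoint cycles of $\mathcal G^*$. Up to sign, the coefficient of a family has one factor for each node. This factor is $q_i$ if $z_i$ is entered by an edge of $\mathcal G$, $r_i$ if it is entered by a feedback edge, and $p_i$ if it is not covered.

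The edges of $\mathcal G$ in such a family form a balanced matching. Conversely, a balanced matching consists in $\mathcal G^*$ of disjoint cycles and paths, and each path can be closed by a feedback edge. Each untouched Lur'e node may then, independently, be covered by a feedback loop or left uncovered. So the gcd of all these coefficients is $\Pi$.

Next, we show that $\det(I-\Omega)$ is irreducible over $\mathbb R(s)$. By Assumption 1, $\mathcal G^*$ is strongly connected, so every edge lies on a cycle. The determinant is affine in each edge variable and has constant term $1$. In a factorization into two factors, the variables therefore split into two classes. Every monomial of a factor, and every product of monomials of the two factors, occurs in the determinant.

Two edges with the same head never occur together, so they belong to the same class. A nonempty proper part of a cycle is not a union of cycles, so each cycle lies in one class. Strong connectivity then puts all edges in one class, which proves irreducibility.

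Since $\Theta$ involves $\Xi$, it follows that no common factor of its $\Xi$-coefficients involves the weights. Their gcd, as polynomials in $s$ and the weights, is therefore $\Pi$. By Gauss's lemma, their quotients by $\Pi$ satisfy a Bézout identity in $s$ whose coefficients are rational in the weights. This identity persists for almost all numerical weights. ∎

The multiplicity of a given root in $\Pi$ is the value of a minimum-cost assignment problem on $\mathcal G^*$. Only roots of $\prod_ip_i$ can occur, because the empty matching is balanced. Given the multiplicities of these roots in the nodal polynomials, $\delta_{\mathcal G}$ is thus computable in polynomial time.

**Corollary 9** *(Lur'e networks are minimal).* Suppose that Assumption 1 holds and that all nodes are of Lur'e type, with $p_i$ and $r_i$ coprime. Then $\delta_{\mathcal G}=N$. For almost all weights, the network is strongly accessible and locally observable at almost all states.

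*Proof.* The empty matching gives $\Pi=1$. Hence $\mathcal R=\mathbb R^N$ and $\mathcal U=0$, and Theorem 4 applies. ∎

In particular, one actuator and one sensor, placed anywhere, suffice for a strongly connected network of identical nodes $\dot x_i=\sigma(x_i)+v_i$. This holds for every non-affine analytic $\sigma$.

**Corollary 10** *(Hopfield networks).* Consider

$$\dot x_i=\gamma_ix_i+\alpha_i+\sum_ja_{ij}\sigma_j(x_j)+B_{i\cdot}u,\qquad w=\sum_jC_{\cdot j}\,\sigma_j(x_j),$$

under Assumption 1, with all $\sigma_j$ analytic on $\mathbb R$ and non-polynomial. For each distinct value $\gamma$ among the $\gamma_i$, let $\mathcal G_\gamma$ consist of the edges, including input edges, that enter nodes with $\gamma_i=\gamma$. For almost all weights, the network is locally observable at almost all states, and

$$\delta_{\mathcal G}=\sum_\gamma\nu(\mathcal G_\gamma).$$

*Proof.* Here $H=I$, so $\mathcal U=0$. Every matching is balanced. We have $p_i^{\mathcal M}=1$ if $\mathcal M$ enters $i$, and $p_i^{\mathcal M}=s-\gamma_i$ otherwise. So the multiplicity of $\gamma$ in $\Pi$ is $|\{i:\gamma_i=\gamma\}|-\nu(\mathcal G_\gamma)$. ∎

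This is the expression found in [1], with ingoing edges in place of outgoing ones. Here it measures the nonlinear network itself, and no filter is involved.

We now return to the filtered index. In the setting of [1], every node has its own input, so $v=Ay+u$. Local deconvolution recovers $v$, and the filtered system is the map $u\mapsto u+Ay$. Accordingly, we define $\varphi$ as the degree of $u\mapsto Ay$. For first-order linear nodes, this is the index of [1].

**Corollary 11** *(The complexity index in any order).* Suppose that Assumption 2 holds and that $p_i$ and $q_i$ are coprime at every node. Let $\mathcal G_{\lambda,k}$ consist of the edges of $A$ that leave linear nodes having a pole of order at least $k$ at $\lambda\in\mathbb C$. For almost all $A$, at almost all states,

$$\varphi=\sum_{j\in\mathcal N,\ j\text{ not a sink}}n_j\ +\ \sum_{\lambda}\sum_{k\ge1}\nu(\mathcal G_{\lambda,k}).$$

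*Proof.* The output feedback $u=v-\Psi(t,\tilde x)$ turns a realization of $u\mapsto Ay$ into one of $v\mapsto Ay$, and it can be reversed. So $\varphi$ is the degree of the network with no internal edges, $B=I$ and $C=A$. Delete the sinks, which do not affect the output. Rescaling the inputs does not change the degree, so Theorem 8 applies.

Fix $\lambda$. A nonlinear node may be entered from its own input or left untouched. One of these choices gives a factor that is nonzero at $\lambda$, and neither uses an output.

The sets of linear nodes covered by balanced matchings are those that can be matched to distinct outputs. They are the independent sets of a transversal matroid. Covering a node with a pole at $\lambda$ lowers the multiplicity of $\lambda$ by the order of that pole, and covering other nodes does not lower it. By the greedy algorithm, the largest total reduction is $\sum_k\nu(\mathcal G_{\lambda,k})$. Summing over $\lambda$ gives the formula. ∎

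*Remark 1 (A nonlinearity does more than a free self-loop).* Consider $\dot x_1=\sigma(x_1)+\beta_1u$, $\dot x_2=\beta_2u$, $\dot x_3=ax_1$, with each state measured separately. If $\sigma(z)=\gamma z$, the quantity $x_1/\beta_1-x_2/\beta_2-\gamma x_3/(a\beta_1)$ is conserved, whatever $\gamma$ is. So every frozen linearization is uncontrollable. For non-affine $\sigma$, the balanced matching $u\to2\to w_2$, $1\to3\to w_3$ gives $\delta_{\mathcal G}=3$.

*Remark 2 (Role of the hypotheses).* Corollary 10 fails for every polynomial activation $\sigma$. Take $\dot x_j=\beta_ju$ and $\dot x_{m+j}=a_j\sigma(x_j)$ for $j=1,\dots,m$, and connect the last $m$ nodes to outputs. The formula would give $m+1$. But the state is determined by $t$, by $U=\int u$, and by the integrals $\int U^k$ with $1\le k\le\deg\sigma$. So the degree is at most $1+\deg\sigma$, for every $m$.

Generic weights are also needed. Any number of nodes $\dot x_i=x_i^2+u$ move by a common Möbius transformation, so their degree is at most $3$; compare [22].

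Finally, paths from the inputs matter even for observability. For undriven nodes $\dot x_i=\sqrt{1+x_i^2}$, a single linear output satisfies $\ddot w=w$. Then $\operatorname{codim}\Delta\le2$, although $\mathcal U=0$.

*Remark 3 (Undirected and Laplacian coupling).* Without Wiener nodes, Theorem 4 remains true if $A$ is constrained to be symmetric, or if its diagonal is set to give zero row sums, or both. The proof of Proposition 5 uses only the independence of the $c_k$ and the nonvanishing of sums over shortest walks. Both survive, because self-loops lie on no shortest walk, and shortest walks from a given source never use an edge in both directions. The minimality statement of Corollary 9 also survives, since its opened network is already minimal at $A=0$.

## VI. Conclusions and future work

Under Assumptions 1 and 2, we have determined the generic minimal dimension of a network of prescribed linear, Lur'e and Wiener nodes. It depends on the graph, on the linear parts of the nodes and on the positions of the nonlinearities, but not on their shape. Every generic loss of accessibility or observability is already present in the opened linear network.

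The results are local and concern generic states. They do not assert global controllability, and they give no bound on control energy or on the error of approximate reduction. Networks that combine Wiener nodes with polynomial Lur'e nodes are not covered, and polynomial activations require a different formula. Nodes with several interacting nonlinearities, such as Lorenz or Hodgkin–Huxley systems, are a natural next case.
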